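# SEAMS AND LONG CELLS IN DIFFUSE DEFORMED TESSELLATION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the deformed tessellation model of Blackwell and Møller, the vertices of a template receive Gaussian disturbances of variance $\sigma^2$, conditioned on the straight edges not crossing. We prove that this conditioning cannot keep the tessellation regular when $\sigma$ is large. A *seam* of length $\rho$ is a chain of near-contacts between vertices and edges, with all gaps at most $1/\rho$, which spans a distance $\rho$. Consider any template of bounded degree in a convex window of area $n$ and inradius at least $\sqrt n/4$. If $\min(\sigma,n)$ is large, then with probability at least $1-e^{-\sqrt n}$ the sixth powers of the seam lengths and the cubes of the cell diameters add up to at least $cn\log\min(\sigma,n)$. This includes $\sigma=\infty$, the uniformly random straight-line drawing of a planar graph. For small $\sigma$ and regular templates, the same sum has mean $O(n)$. In windows of area at least $C\sigma^3$, we also show that cells are displaced by nearly $\sigma^{1/2}$ or more, unless the sum per unit area grows like a power of $\sigma$. The proof is a Mermin–Wagner argument for affine symmetry under hard constraints. The main theorem concerns moments, and does not assert that the typical cell degenerates.

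*Keywords:* random tessellation; deformed template; diffuse prior; straight-line drawing; Mermin–Wagner theorem; hard constraint.

AMS 2020 Subject Classification: Primary 60D05. Secondary 60K35; 62M30.

## 1. Introduction

A prior for a planar tessellation can be built by moving the vertices of a template at random. Blackwell and Møller [2] do this for Voronoi templates, with independent Gaussian disturbances conditioned on the edges not crossing. Their applications use small disturbances. An analyst who trusts the connectivity of the template, but not its geometry, would want large ones. This raises a basic question: do the connectivity and the ban on crossings, by themselves, produce a regular random tessellation? We show that they do not, for any template of bounded degree.

Let $S\subset\mathbb R^2$ be a compact convex set of area $n\ge1$ which contains a disc of radius $\sqrt n/4$. A *template* is a finite simple graph without isolated vertices. Some vertices are pinned at distinct points of $\partial S$. The others are *free* and have reference positions $p_v^0$. A *drawing* $p$ assigns a position $p_v$ to each free vertex, and edges are drawn as segments. The drawing is *valid* if

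(V1) the free vertices occupy distinct points of $\operatorname{int}S$;

(V2) two edges meet only at a common endpoint.

We assume that valid drawings exist. For $0<\sigma\le\infty$, the prior is

$$\pi_\sigma(\mathrm dp)\ \propto\ \mathbf 1\{p\text{ is valid}\}\prod_{v\text{ free}}\exp\Big(-\frac{|p_v-p_v^0|^2}{2\sigma^2}\Big)\,\mathrm dp_v .\tag{1}$$

For a Voronoi template this is the prior (1) of [2], and $\pi_\infty$ is the uniform distribution on valid drawings. The *cells* are the components of $\operatorname{int}S$ after the edges are removed. The results are of interest when the number of vertices is comparable to $n$.

The heuristic behind them is as follows. Crossings are unaffected by affine maps, so a uniform shear costs nothing locally. A transverse wave of wave number $k$ should therefore cost $k^4$, rather than the usual elastic $k^2$. The field of cell shapes would then have spectral density at least of order $k^{-2}$. In the plane this is impossible for a bounded field. The difficulty is that the constraint is hard: the slightest bending destroys validity wherever a vertex almost touches an edge.

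The summation over waves goes back to Mermin and Wagner [10] and Mermin [9]. The idea of handling hard constraints by a deformation which depends on the configuration, and moves nearly touching objects together, is due to Richthammer [12]; see also Miłoś and Peled [11]. Those two papers concern translations. In planar models which resist shear, orientational order can survive [5, 8]. The principle that a spontaneously broken symmetry can make a shear modulus vanish is known in physics [6]. Degenerate triangles arise under repeated subdivision, through products of random matrices [1], but that mechanism needs a recursive graph. Long edges have also been studied in the complementary model with fixed vertices and random connectivity [4]. We know of no earlier bound of the present kind for (1) with a general template.

Section 2 states the main results and Section 3 proves them. Section 4 relates them to product densities and gives two examples. Section 5 contains extensions and open questions.

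Unless stated otherwise, $c$ and $C$ denote positive absolute constants which may change from line to line. We write $d(F)$ for the diameter of a cell $F$, and $F(u)$ for the cell containing a point $u$. For a disc $B$, the concentric disc with $t$ times the radius is $tB$. Finally, $\omega(t)=\min\{1,(2-t)_+\}$.

## 2. Irregularity under diffuse priors

### 2.1. Specification of the irregularity

Isolated near-contacts occur for every $\sigma>0$ and are harmless. We measure only those which form long chains.

An *$\varepsilon$-contact* is a set $\{v,w,w'\}$ of three free vertices such that $ww'$ is an edge and $p_v$ is within distance $\varepsilon$ of it. Let $\mathcal S_v(\varepsilon)$ consist of $v$ and all vertices reachable from $v$ through a sequence of $\varepsilon$-contacts, consecutive ones sharing a vertex. Let $D_v(\varepsilon)$ be the Euclidean diameter of this set. The *seam length* $\rho_v\geq 1$ at $v$ is defined by

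$$\frac1{\rho_v}=\varepsilon_v=\inf\big(\{1\}\cup\{\varepsilon>0:\varepsilon D_v(\varepsilon)\ge1\}\big).$$

These definitions make sense for invalid drawings too. Since $D_v$ is nondecreasing,

$$D_v(\varepsilon)\le\rho_v\quad\text{for }\varepsilon<\varepsilon_v,\tag{2}$$

while $\rho_v>s\ge1$ implies $D_v(1/s)\ge s$. The simplest seam is a needle: an edge of length $s$ with a vertex within distance $1/s$ of it.

The *irregularity* of a valid drawing is

$$I(p)=\frac1n\Big(\sum_{v\text{ free}}\rho_v^6+\sum_F d(F)^3\Big).$$

### 2.2. Results

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. If $K\ge1$, all degrees are at most $e^K$, and $\min(\sigma,n)\ge e^{C_0K}$, then*

$$\pi_\sigma(I\le K)\le\exp\big(-e^{-C_0K}n\big).$$

Thus, once $\sigma$ exceeds a threshold depending only on $K$, drawings of irregularity at most $K$ are exponentially rare. For bounded degrees and large $\min(\sigma,n)$, a suitable choice of $K$ gives

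$$\pi_\sigma\Big(I\le\frac{\log\min(\sigma,n)}{2C_0}\Big)\le e^{-\sqrt n}.\tag{3}$$

The second result concerns how far the cells move. Let $z(F)$ be the average of $p_v-p^0_v$ over the vertices of $F$, with pinned vertices contributing zero.

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Suppose that $C\le\sigma<\infty$, $n\ge C\sigma^3$, $1\le K\le\sigma^{1/40}$, and all degrees are at most $\sigma^{1/40}$. With $\pi_\sigma$-probability at least $1-\exp(-cn/\sigma^3)$, either $I>K$, or the cells with*

$$|z(F)|\ge c\sqrt{\sigma/K}$$

*have total area at least $cn$.*

## 3. Shear waves under the non-crossing constraint

### 3.1. Anchors

We shall move each vertex by the affine approximation of a wave at a nearby point, called its anchor. Touching vertices and edges must have the same anchor.

For a function $f$ of the drawing, put

$$\operatorname{Lip}f(p)=\limsup_{p'\to p}\frac{|f(p')-f(p)|}{\max_v|p'_v-p_v|}.$$

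If every vertex is moved along one fixed direction, then at points of differentiability this bounds the *sum* of the absolute partial derivatives of a real function $f$.

**Lemma 1.** *For each free vertex $v$ there is a map $p\mapsto a_v\in\mathbb R^2$, defined for all drawings in $S$, such that:*

(i) $|a_v-p_v|\le2\rho_v$;

(ii) *$\rho_v$ and $a_v$ are Lipschitz, with $\operatorname{Lip}\rho_v+\operatorname{Lip}a_v\le C\rho_v^2$;*

(iii) *the three vertices of a $0$-contact have the same anchor and the same seam length, and their mutual distances are at most that seam length.*

*Proof.* For the coordinates $i=1,2$, let

$$\beta_i(\varepsilon)=p_{v,i}-\min_{w\in\mathcal S_v(\varepsilon)}p_{w,i},\qquad J_i=\int_0^{\varepsilon_v}\beta_i(\varepsilon)\,\mathrm d\varepsilon,\qquad a_v=p_v-\rho_v(J_1,J_2).$$

By (2), $0\le\beta_i\le\rho_v$ on $(0,\varepsilon_v)$. Hence $0\le J_i\le1$, which gives (i).

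The point $a_v$ is the average, over $\varepsilon\in(0,\varepsilon_v)$, of the lower left corner of the bounding box of $\mathcal S_v(\varepsilon)$. The vertices of a $0$-contact have the same sets $\mathcal S(\varepsilon)$ for all $\varepsilon>0$. Together with (2), this gives (iii).

Let $\max_w|p'_w-p_w|=\delta\le1/4$, and use primes for quantities computed from $p'$. Every $\varepsilon$-contact of $p$ is an $(\varepsilon+2\delta)$-contact of $p'$. Therefore

$$D_v'(\varepsilon+2\delta)\ge D_v(\varepsilon)-2\delta,\qquad\beta_i'(\varepsilon+2\delta)\ge\beta_i(\varepsilon)-2\delta .$$

For $\varepsilon\le1$ we have $(\varepsilon+4\delta)(1/\varepsilon-2\delta)\ge1$. It follows, using symmetry between $p$ and $p'$, that $|\varepsilon_v'-\varepsilon_v|\le4\delta$. So $\operatorname{Lip}\rho_v\le4\rho_v^2$. Moreover,

$$J_i'\ge\int_0^{(\varepsilon_v-6\delta)_+}\beta_i'(\varepsilon+2\delta)\,\mathrm d\varepsilon\ge J_i-6\delta\rho_v-2\delta .$$

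By symmetry, $\operatorname{Lip}J_i\le8\rho_v$, and the product rule gives $\operatorname{Lip}a_v\le C\rho_v^2$. Since $\rho_v\le\max(1,\operatorname{diam}S)$, both functions are globally Lipschitz. ∎

These bounds do not depend on the number of vertices in a seam.

### 3.2. Integration by parts on a polytope

The next lemma is the familiar variance identity for a Gaussian divergence. On a polytope it has no boundary term.

**Lemma 2.** *Let $P\subset\mathbb R^m$ be a bounded open convex polytope, with probability density proportional to $e^{-U}$, where $U(y)=|y-y^0|^2/(2\sigma^2)$. Let $X:\overline P\to\mathbb R^m$ be Lipschitz, and parallel to each facet at all points of that facet. Put $Z=\operatorname{div}X-X\cdot\nabla U$. For every Lipschitz function $f$,*

$$\mathrm E[X\cdot\nabla f]=-\mathrm E[fZ],\qquad\mathrm EZ^2=\mathrm E\big[\operatorname{tr}((\mathrm DX)^2)+|X|^2/\sigma^2\big].$$

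*Proof.* Let the affine function $\ell\ge0$ define a facet. Writing $y\in\overline P$ as a convex combination of extreme points shows that its distance to this facet is at most a constant times $\ell(y)$. Hence $|\nabla\ell\cdot X|\le C_{P,X}\,\ell$.

For small $|t|$, the bi-Lipschitz map $y\mapsto y+tX(y)$ therefore sends $P$ into $P$ and $\partial P$ into $\partial P$. The image of $P$ is open and relatively closed in $P$, so it equals $P$. Consequently

$$\int_Pf(y+tX)\,e^{-U(y+tX)}\det(\mathrm{Id}+t\,\mathrm DX)\,\mathrm dy$$

does not depend on $t$. Its first derivative at zero gives the first identity. Its second derivative, with $f=1$, gives the second. ∎

### 3.3. Waves in a disc

Fix an open disc $B$ of radius $L$ with $4B\subset\operatorname{int}S$, and take its centre as the origin. Until the end of Section 3.4, assume that $L$ exceeds a large absolute constant and that

$$\sigma\ge L^{2/3},\qquad1\le K\le L^{1/40},\qquad\text{all degrees are at most }L^{1/40}.\tag{4}$$

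Let $V_B$ be the set of vertices in $B$. Call $B$ *sheltered* if every edge meeting $2B$ lies in $3B$. This property is determined by $V_B$ and the positions of the other vertices. Fix such data for which $B$ is sheltered, and write $\mathrm P_B,\mathrm E_B$ for the conditional law and expectation.

Put

$$\Gamma=\omega\Big(\frac1{KL^2}\sum_{v\in V_B}\rho_v^6\Big),\qquad\rho_*=(2KL^2)^{1/6}\le L/8 .$$

Where $\Gamma>0$, we have $\sum_{V_B}\rho_v^6\le\rho_*^6$, and Lemma 1 gives $\operatorname{Lip}\Gamma\le C\rho_*$.

Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to one on $B/4$ and supported in $B/2$, with first and second derivatives $O(L^{-1})$ and $O(L^{-2})$. Choose any orthonormal frame $e_1,e_2$, called horizontal and vertical, and numbers

$$L^{-1/3}\le k\le L^{-1/4},\qquad L^{1/40}\le b\le L^{1/20}.$$

A *mark* assigns to each cell a number $m(F)\in[-1,1]$, depending on the positions of its labelled vertices. It must vanish if $d(F)\ge2b$ or if $F$ touches $\partial S$. It must also be locally Lipschitz, with constant $C/d(F)$ in each vertex. Let $m^{\mathrm T}(u)$ and $m^{\mathrm S}(u)$ be the derivatives of the mark at $t=0$ when the cell $F(u)$ is moved by, respectively,

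$$x\mapsto x+te_2\qquad\text{and}\qquad x\mapsto x+t(x_1-u_1)e_2 .$$

**Lemma 3.** *Let $\xi(u)=\chi(u)\sin(ku_1+\varphi)$, $g(u)=\chi(u)\sin(ku_1+\psi)$ and $f=\int g(u)\,m(F(u))\,\mathrm du$. Then*

$$\Big|\mathrm E_B\Big[\Gamma\int g\,\big(\xi\,m^{\mathrm T}+\partial_1\xi\,m^{\mathrm S}\big)\,\mathrm du\Big]\Big|\le Ck^2K^{1/2}L\,(\mathrm E_Bf^2)^{1/2}+CkL^{2-1/40}.$$

*Proof. Step 1: reduction to polytopes.* Condition also on the horizontal coordinates of the vertices in $V_B$. Almost surely, each differs from the horizontal coordinate of every other vertex. The vertical coordinates $y=(y_v)_{v\in V_B}$ then range over a box.

Consider a vertex $v$ and a non-incident edge $ww'$, with at least one of the three vertices in $V_B$. If $v$ lies horizontally between $w$ and $w'$, then it lies on the edge exactly when

$$y_v=\theta y_w+(1-\theta)y_{w'},\tag{5}$$

for a fixed $\theta\in(0,1)$. These hyperplanes cut the box into convex polytopes. Two edges can start or stop crossing only when an endpoint of one meets the other. So validity is constant on each polytope, and on a valid polytope the cell structure is constant too. Condition on the valid polytope $P$ containing $y$. The resulting law is as in Lemma 2, and $f$ is Lipschitz on $P$.

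*Step 2: a tangent field.* For $v\in V_B$, set

$$Y_v=\xi(a_v)+\nabla\xi(a_v)\cdot(p_v-a_v),\qquad X_v=\Gamma Y_v .$$

The field $X$ is Lipschitz. We check tangency where $\Gamma>0$.

By Lemma 1(i), $Y_v=0$ whenever $|p_v|\ge L-\rho_*$. This deals with the facets of the box.

On a facet (5), the three vertices lie in $4B$, because $B$ is sheltered. They are therefore free and form a $0$-contact. If all three belong to $V_B$, Lemma 1(iii) shows that their velocities are values of one affine function, so $Y$ satisfies (5). Otherwise, those in $V_B$ are within $\rho_*$ of a point outside $B$, and all three velocities vanish.

*Step 3: the cost.* We have $|\nabla\xi|\le Ck$, $|\nabla^2\xi|\le Ck^2$ and $|\partial_2\xi|\le C/L\le Ck^2$. Also,

$$\frac{\partial Y_v}{\partial y_w}=\partial_2\xi(a_v)\mathbf 1\{w=v\}+(p_v-a_v)^{\top}\nabla^2\xi(a_v)\frac{\partial a_v}{\partial y_w}.$$

Since $k\rho_*\ge1$, Lemma 1 gives, where $\Gamma>0$,

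$$\sum_w\Big|\frac{\partial Y_v}{\partial y_w}\Big|\le Ck^2\rho_v^3,\qquad|Y_v|\le C(1+k\rho_v)\le Ck\rho_* .$$

The trace of the square of a matrix is at most the sum of its squared entries. Hence

$$\begin{aligned}\operatorname{tr}((\mathrm DX)^2)&=\Gamma^2\operatorname{tr}((\mathrm DY)^2)+2\Gamma\,\nabla\Gamma\cdot(\mathrm DY)Y+(\nabla\Gamma\cdot Y)^2\\&\le C\big(k^4\rho_*^6+k^3\rho_*^5+k^2\rho_*^4\big)\le Ck^4KL^2 .\end{aligned}$$

Where $\Gamma=0$, we have $\mathrm DX=0$ almost everywhere. Furthermore, $|X|^2/\sigma^2\le CKL^2/\sigma^2\le Ck^4KL^2$ by (4). Apply Lemma 2, average over the conditioning in Step 1, and use the Cauchy–Schwarz inequality. This gives

$$\big|\mathrm E_B[\Gamma\,Y\cdot\nabla f]\big|\le Ck^2K^{1/2}L\,(\mathrm E_Bf^2)^{1/2}.\tag{6}$$

*Step 4: the response.* Suppose $\Gamma>0$, and write $f=\sum_Fm(F)\int_Fg$. Only cells with $d(F)\le2b$ whose closures meet $B/2$ contribute. All their vertices belong to $V_B$. For a vertex $v$ of such a cell and $u\in\overline F$, Taylor's formula gives

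$$Y_v=\xi(u)+\partial_1\xi(u)(p_{v,1}-u_1)+O(k^2b^2\rho_v^2).\tag{7}$$

In particular, a point $u$ of an edge $ww'$ of $F$ has vertical velocity $\xi(u)+O(k^2b^2(\rho_w^2+\rho_{w'}^2))$. By the divergence theorem,

$$Y\cdot\nabla\int_Fg=\int_F\partial_2(g\xi)+O\Big(k^2b^3\sum_{ww'\subset\partial F}(\rho_w^2+\rho_{w'}^2)\Big),$$

where $|\partial_2(g\xi)|\le C/L$. For every $u\in F$, (7) also gives

$$Y\cdot\nabla m(F)=\xi(u)m^{\mathrm T}(u)+\partial_1\xi(u)m^{\mathrm S}(u)+O\Big(\frac{k^2b^2}{d(F)}\sum_{v\in\partial F}\rho_v^2\Big).$$

The area of $F$ is at most $d(F)^2$. Each edge borders at most two cells, and each vertex belongs to at most $b$ edges and $b$ cells. Summing over cells therefore yields

$$Y\cdot\nabla f=\int g\,(\xi m^{\mathrm T}+\partial_1\xi\,m^{\mathrm S})\,\mathrm du+O(L+k^2b^4KL^2).$$

The error is $O(kL^{2-1/40})$, since $kb^4K\le L^{-1/4+1/5+1/40}=L^{-1/40}$. Together with (6), this proves the lemma. ∎

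### 3.4. Local bounds

Call $B$ *$K$-regular* if it is sheltered, if $\sum_{V_B}\rho_v^6\le KL^2$, and if cells of diameter at most $L^{1/40}$ cover at least half of $B/4$. On this event $\Gamma=1$.

**Proposition 1.** *Under (4), $\ \mathrm P_B(B\text{ is $K$-regular})\le C(K/\log L)^{1/2}$.*

*Proof.* Denote the probability by $\alpha$. There are at least $c\log L$ admissible dyadic values of $b$. So we can choose one for which

$$\mathrm E_B\operatorname{area}\{u\in B:b<d(F(u))\le2b\}\le CL^2/\log L.\tag{8}$$

For a cell $F$ not touching $\partial S$, let $\bar p$ be the mean of its vertices, and put

$$Q(F)=\sum_{v\in\partial F}(p_v-\bar p)(p_v-\bar p)^\top,\qquad q(F)=\frac{Q(F)}{\operatorname{tr}Q(F)} .$$

Put $q=0$ for the other cells. Since $\operatorname{tr}Q(F)\ge d(F)^2/2$, the function $m(F)=\omega(d(F)/b)\,q_{12}(F)$ is a mark. It has $m^{\mathrm T}=0$ and $|m^{\mathrm S}|\le C$.

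Under the shear, $Q_{12}$ has derivative $Q_{11}$ and $\operatorname{tr}Q$ has derivative $2Q_{12}$. So on cells with $d(F)<b$,

$$m^{\mathrm S}=q_{11}-2q_{12}^2 .$$

Write $\langle\cdot\rangle$ for the average over rotations of the frame. If $q$ has eigenvalues $(1\pm\tau)/2$, with $0\le\tau\le1$, then on these cells

$$\langle m^{\mathrm S}\rangle=\tfrac12-\tfrac14\tau^2\ge\tfrac14 .\tag{9}$$

The matrix field $A(u)=\chi(u)\,\omega(d(F(u))/b)\,q(F(u))$ does not depend on the frame. Let $\widehat A$ be its Fourier transform. Apply Lemma 3 with $\varphi\in\{0,\pi/2\}$ and $\psi=\varphi+\pi/2$. In both cases $|f|\le\|\widehat A(ke_1)\|$, and the two products $g\,\partial_1\xi$ add up to $k\chi^2$. Add the two inequalities, divide by $k$, and average over frames. By (8) and (9),

$$L^2\Big(c\alpha-\frac C{\log L}\Big)\le CkK^{1/2}L\,\big\langle\mathrm E_B\|\widehat A(ke_1)\|^2\big\rangle^{1/2}.$$

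Thus either $\alpha\le C/\log L$, which suffices, or

$$\big\langle\mathrm E_B\|\widehat A(ke_1)\|^2\big\rangle\ge\frac{c\alpha^2L^2}{Kk^2}\qquad\text{for all }k\in[L^{-1/3},L^{-1/4}].$$

In the second case, integrate against $k\,\mathrm dk$. Since $A$ is bounded and supported in $B$, Plancherel's theorem gives $CL^2\ge c\alpha^2L^2K^{-1}\log L$. ∎

Call $B$ *$(K,h)$-still* if it is $K$-regular and the cells with $d(F)\le L^{1/40}$ and $|z(F)|\le h$ cover at least a quarter of $B/4$.

**Proposition 2.** *Under (4), for $h\ge L^{1/40}$, $\ \mathrm P_B(B\text{ is $(K,h)$-still})\le ChK^{1/2}L^{-1/3}$.*

*Proof.* Take $b=L^{1/40}$. For cells not touching $\partial S$, put

$$M(F)=\omega(d(F)/b)\,\frac{z(F)}{(h^2+|z(F)|^2)^{1/2}},$$

and put $M=0$ otherwise. Let $A(u)=\chi(u)M(F(u))$. By Plancherel's theorem, there are a frame and a number $k\in[L^{-1/3},2L^{-1/3}]$ such that $\mathrm E_B|\widehat A(ke_1)|^2\le CL^2/k^2$.

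The vertical component $m$ of $M$ is a mark, with $|m^{\mathrm S}|\le C$ and $m^{\mathrm T}\ge0$. Moreover, $m^{\mathrm T}\ge c/h$ on the cells in the definition of stillness. Apply Lemma 3 with $\psi=\varphi\in\{0,\pi/2\}$. The two products $g\xi$ add up to $\chi^2$, so

$$\frac{cL^2}h\,\mathrm P_B(B\text{ is $(K,h)$-still})\le CkK^{1/2}L^2+CkL^2 .$$

Since $k\le2L^{-1/3}$, the claim follows. ∎

### 3.5. Proofs of Theorems 1 and 2

If $n\ge CL^2$, we can choose $N\ge cn/L^2$ discs $B_i$ of radius $L$ such that the discs $4B_i$ are disjoint and lie in $\operatorname{int}S$.

*Small irregularity makes most discs regular.* Suppose $I\le K$, and let $K'=C_1K$. A disc can fail to be $K'$-regular in three ways.

1. It is not sheltered. Then $2B_i$ meets the closure of a cell with $d(F)\ge L$. Such a cell affects at most $C(d(F)/L)^2$ discs, so there are at most $CKn/L^3$ failures of this kind.
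2. Its seam sum exceeds $K'L^2$. This happens for at most $n/(C_1L^2)$ discs.
3. Large cells cover more than half of $B_i/4$. Cells with $d(F)>L^{1/40}$ have total area at most $KnL^{-1/40}$, so this happens for at most $CKnL^{-2-1/40}$ discs.

Fix $C_1$ large. If $KL^{-1/40}$ is sufficiently small, then at least $3N/4$ discs are $K'$-regular.

*Independence.* Fix a subfamily of the discs. Condition on their vertex sets and on the positions of all vertices outside them. The event that all discs of the subfamily are sheltered is determined by these data. Indeed, on that event, an edge with an endpoint in $B_i$ stays in $3B_i$ however the vertices move within their discs, and all remaining edges are fixed.

On this event, edges attached to different discs cannot cross. The density (1) therefore factorizes, and the configurations in the discs are independent with laws $\mathrm P_{B_i}$.

Whether $B_i$ is regular, or still, is unaffected by the configurations in the other discs. To see this, note that if $B_i$ is regular, then the sets $\mathcal S_v(\varepsilon)$ with $v\in V_{B_i}$ and $\varepsilon<\varepsilon_v$ lie in $\frac98B_i$. Any $1$-contact meeting that region lies in $4B_i$, since $B_i$ is sheltered. So changes in other discs cannot increase these $\rho_v$. Nor can they alter the small cells meeting $B_i/4$.

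Suppose now that each disc has one of these two properties with conditional probability at most $1/16$. A union bound over subfamilies shows that at least half of the discs have that property with probability at most

$$2^N16^{-N/2}=2^{-N}.\tag{10}$$

*Theorem 1.* Take $L=e^{C_2K}$, with $C_2$ large, and then take $C_0$ large. Condition (4) holds with $K'$ in place of $K$, and Proposition 1 gives the bound $1/16$. Hence

$$\pi_\sigma(I\le K)\le2^{-N}\le\exp(-e^{-C_0K}n).$$

*Theorem 2.* Take $L=\sigma^{3/2}$ and $h=c_1(\sigma/K)^{1/2}$. For large $\sigma$, condition (4) holds with $K'$, and $h\ge L^{1/40}$. Also $KL^{-1/40}\le\sigma^{-1/80}$ is small. If $c_1$ is small, Proposition 2 gives the bound $1/16$.

Suppose $I\le K$ and the cells with $|z(F)|>h$ have total area less than $c_2n$. For small $c_2$, they cover more than a quarter of $B_i/4$ for at most $N/4$ discs. So at least $N/2$ discs are $(K',h)$-still, and (10) applies. ∎

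## 4. Interpretation and examples

### 4.1. Product densities

Theorem 1 can be expressed through standard characteristics. Recall that the product density of order $j$ of a point process is the density of its $j$th factorial moment measure. We have not tried to optimize the numbers below.

**Proposition 3.** *Suppose that, for a random valid drawing, the product densities of the free vertices of orders up to $43$ are bounded by $A$, and $\mathrm E\sum_F(1+d(F))^{142}\le An$. Then $\mathrm EI\le C(A)$.*

*Consequently, for given $A$ and a given degree bound, $\pi_\sigma$ violates one of these hypotheses whenever $\min(\sigma,n)$ is large enough.*

*Proof.* Constants here may depend on $A$. It suffices to show that $\mathrm E\#\{v:\rho_v>s\}\le Cns^{-7}$ for large $s$. Put $t=s^{1/10}$.

First consider vertices within $100t$ of a cell with $d(F)>t$. They lie in at most $C\sum_{d(F)>t}d(F)^2$ unit lattice squares, and this number has mean at most $Cnt^{-140}$. The sum of the squared vertex counts of all unit squares has mean at most $Cn$. By the Cauchy–Schwarz inequality, the expected number of these vertices is at most $Cnt^{-70}=Cns^{-7}$.

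Now let $v$ be any other vertex with $\rho_v>s$. A chain of $(1/s)$-contacts leads from $v$ to distance at least $s/2$. Those of its contacts which come within $90t$ of $p_v$ have diameter less than $2t$. For each $i=1,\dots,14$, some contact therefore has a vertex at distance between $(6i-1)t$ and $(6i+1)t$ from $p_v$. These 14 contacts are disjoint and do not contain $v$.

For each of the 14 triples, the possible positions have volume at most $Ct^5/s=Cs^{-1/2}$. The bound on the product density of order 43 now shows that the expected number of such $v$ is at most $Cns^{-7}$.

The last assertion follows from (3). ∎

### 4.2. Small disturbances

The growth in (3) is not an artefact of the definition of $I$.

**Proposition 4.** *Suppose the reference drawing is valid and every valid drawing has the same cell structure. Suppose that, in the reference drawing, cells have diameter at most $1/\gamma$, and that the following are at least $\gamma$ apart: distinct vertices, disjoint edges, and each free vertex and $\partial S$. If $0<\sigma\le\sigma_0(\gamma)$, then $\mathrm EI\le C(\gamma,\sigma)$ under $\pi_\sigma$, uniformly in $n$.*

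*Proof.* We use the following form of the local lemma [7, Theorem 1.1]. Let finitely many bad events be determined by independent variables, and write $H\sim H'$ if two different events share a variable. Suppose that numbers $x(H)\in[0,1)$ satisfy

$$\mathrm P(H)\le x(H)\prod_{H'\sim H}(1-x(H'))$$

for every bad event $H$. Then every event $E$ determined by these variables satisfies

$$\mathrm P(E\mid\text{no bad event})\le\mathrm P(E)\prod_{H\sim E}(1-x(H))^{-1}.$$

Take the independent Gaussian disturbances as variables. The bad events are that a free vertex leaves $\operatorname{int}S$, and that two initially disjoint edges meet. Up to a null set, validity means that no bad event occurs.

Edges at initial distance $t$ meet with probability at most $4e^{-t^2/(8\sigma^2)}$. The lengths and local numbers of edges are bounded in terms of $\gamma$. So, for small $\sigma$, the probabilities of the bad events involving any one vertex sum to at most $1/16$. Each bad event involves at most four vertices, so we may take $x(H)=2\mathrm P(H)$.

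It follows that the joint density under $\pi_\sigma$ of any $j$ free vertices is at most $2^j$ times their Gaussian density. By the separation of the reference positions, the product densities are bounded. Each cell has boundedly many vertices, and its diameter exceeds the reference diameter by at most twice their largest disturbance. Proposition 3 therefore applies. ∎

### 4.3. A template whose typical cell does not degenerate

Theorem 1 also covers templates with degrees $O(\log n)$. In that generality, it cannot be turned into a statement about the typical cell.

**Proposition 5.** *There are templates with $n=4^j$, with $n-1$ free vertices and degrees $O(\log n)$, for which the diameter and inverse area of a uniformly chosen cell are tight under $\pi_\infty$ as $j\to\infty$.*

*Proof.* Let $G_0$ be a triangle. To form $G_i$, put a triangle $A'B'C'$ inside a triangle $ABC$, and join $A'$ to $B,C$, and so on cyclically. Insert copies of $G_{i-1}$ in the four faces $A'B'C'$, $AB'C'$, $BC'A'$ and $CA'B'$. Leave the three side faces empty. Then $G_i$ has $4^i-1$ interior vertices and degrees $O(i)$. Pin the outer vertices of $G_j$ at the corners of an equilateral window of area $4^j$.

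By affine invariance, the volume of drawings of $G_{i-1}$ in a triangle is proportional to the $r$th power of its area, where $r=4^{i-1}-1$. So the barycentric positions of the inserted triples are independent. At level $i$ their density is proportional to $W^r$, where $W$ is $4^4$ times the product of the relative areas of the four filled faces.

On the closure of the valid positions, $W\le1$. Equality requires $A',B',C'$ to lie on the sides and all four areas to be $1/4$. If they divide the sides in proportions $s_1,s_2,s_3$, multiplying the three corner areas gives $\prod_ls_l(1-s_l)=1/64$. Hence they are the midpoints.

Let $\Delta$ be the distance from this unique maximizer. The functions $1-W$ and $\Delta$ are continuous and semialgebraic on a compact semialgebraic set, and have the same zeros. Łojasiewicz's inequality [3, Corollary 2.6.7] therefore gives $1-W\ge c\Delta^\kappa$ for some $\kappa$. For $r\ge1$, the normalizing constant is at least $cr^{-6}$, by considering interior positions within $c/r$ of the midpoints. Thus

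$$\mathrm P\big(\Delta>r^{-1/(2\kappa)}\big)\le Cr^6e^{-c\sqrt r}.$$

Along a line of ancestors, the errors $\Delta$ are therefore almost surely summable over the levels. In equilateral coordinates, the map from a parent to a child has linear part $\frac12(O+O(\Delta))$ with $O$ orthogonal, and is almost surely invertible. After removing the factors $\frac12$, the products of these maps and their inverses are bounded in probability, uniformly in $j$. This gives tightness for the cells at each fixed level. The proportion of cells above level $i$ is $O(4^{-i})$, which completes the proof. ∎

## 5. Generalizations

**Remark 5.1.** Theorems 1 and 2 are uniform in the template. They therefore hold for every mixture of templates satisfying the degree bound, whatever the mixing weights. In particular, they apply, conditionally on $\sigma$, to the prior with unknown nuclei in [2, Section 3]. They also apply to the polygonal templates of [2, Remark 4.4] which satisfy that bound.

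**Remark 5.2.** Weak data cannot restore regularity. In the setting of Theorem 1, put $\delta=e^{-C_0K}$. If a log-likelihood varies by at most $\delta n/2$ over the valid drawings, then the posterior probability of $I\le K$ is at most $e^{-\delta n/2}$.

**Remark 5.3.** Proposition 1 is uniform in the configuration outside the disc, so it has a consequence in the whole plane. Consider a stationary, locally finite straight-line tessellation of bounded degree. Suppose that, given the graph and the vertices outside any disc, the vertices inside are uniform over their valid positions. Then the sums of $\rho_v^6$ and $d(F)^3$ cannot both have finite mean per unit area. Otherwise, the three estimates at the start of Section 3.5, taken in expectation, would make a disc $K$-regular with probability at least $1/2$, for a fixed $K$ and all large $L$. This contradicts Proposition 1, applied to the finitely many edges meeting $4B$.

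**Remark 5.4.** Three questions remain open. We have not shown that the typical cell degenerates for hexagonal or Poisson–Voronoi templates as $\sigma,n\to\infty$. We have not determined whether the growth of $I$ for those templates comes from long cells or from long chains of contacts between small cells. Finally, we have no upper bounds matching the orders $\log\sigma$ and $\sigma^{1/2}$.
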